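\documentclass[11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RN}{\mathcal{RN}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ds}{d^\star}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{A\hspace{-4pt}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Sharp Dimension Dependence for Supervised Deep Learning\\ with Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work bounds the test error of maximum likelihood over deep ReLU networks when the response follows an exponential family with a $\beta$-H\"older natural parameter. The constants in these bounds either grow polynomially with the input dimension $d$ or are left unspecified. We determine how the error depends on $d$. When the explanatory variable has a density bounded above and below, we show that the minimax risk is of order $(d\wedge\log n)^{-2\beta}n^{-2\beta/(2\beta+d)}$, with constants free of $n$ and $d$. The prefactor therefore \emph{decreases} with the dimension. This holds for all $d\le e^{\sqrt n}$, except for a gap of at most $(\log\log n)^{2\beta}$ when both $\beta<1$ and $d\gg\log n$. Deep networks attain our upper bound up to a logarithmic factor, which is bounded once $d\ge\log\log n$. When the data satisfy an entropic covering bound with exponent $\ds$, deep networks attain the rate $(d^{\kappa}/n)^{2\beta/(2\beta+\ds)}$ up to logarithms, where $\kappa=\beta^{-1}\sum_{q\ge1}(\beta-q-\ds/2)_+$. We prove that this power of $d$ is optimal. In particular, the ambient dimension costs only a logarithm exactly when $\ds\ge2\beta-2$.
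\end{abstract}

\section{Introduction}

The statistical theory of deep supervised learning has concentrated on the exponent of the sample size. For a $\beta$-H\"older target on $[0,1]^d$, ReLU networks reach the rate $n^{-2\beta/(2\beta+d)}$ up to logarithms \citep{sh}. For structured data, $d$ can be replaced by a manifold dimension \citep{chen} or a Minkowski dimension \citep{nakada}. The logarithms have since been reduced \citep{nl} and, on the cube, removed \citep{nagler}. \citet{cb}, whose framework we adopt, allow responses from an exponential family and prove two main upper bounds on the squared error. Their Theorems 8 and 12 give, respectively,
\begin{equation}\label{old}
d^{\frac{2\lfloor\beta\rfloor(\beta+d)}{2\beta+d}}\,n^{-\frac{2\beta}{2\beta+d}}\log^5n
\qquad\text{and}\qquad
c(d,\lambda)\,n^{-\frac{2\beta}{2\beta+\ds}}\log^5n .
\end{equation}
The first holds when the law $\lambda$ of the explanatory variable has a bounded density, and the second when $\ds$ exceeds the entropic dimension of $\lambda$.

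Neither bound settles what the ambient dimension costs. Both require $n$ to exceed a threshold that depends on $d$, and the constant in the second is unspecified. The accompanying minimax lower bound also has an unspecified dependence on $d$. \citet{jiao} obtain non-asymptotic bounds for a larger H\"older ball, again with prefactors that grow polynomially in $d$, and linearly on a manifold. These results leave open whether any growth is needed.

In this paper we answer that question for both bounds in \eqref{old}. We keep the H\"older ball and the estimator of \citet{cb}, and weaken their assumption on the exponential family. Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{full} replaces the growing prefactor in the first bound by $d^{-2\beta}$ when $d\le\log n$. It also shows that the error tends to zero for dimensions as large as $e^{\sqrt n}$.
\item Theorem~\ref{minimax} identifies the minimax risk jointly in $n$ and $d$. It is sharp up to constants when $\beta\ge1$, and for every $\beta>0$ when $d=O(\log n)$.
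\item Theorem~\ref{intr} makes the second bound non-asymptotic, with an explicit power of $d$ that vanishes when $\ds\ge2\beta-2$. Theorem~\ref{intrlow} shows that no estimator has a smaller power.
\item Lemma~\ref{jackson}, the main tool for bounded densities, is a Jackson inequality of arbitrary order whose constant does not depend on $d$.
\end{itemize}

Two earlier results anticipate the behavior for bounded densities. \citet{kmu} found approximation numbers that decay polynomially in $d$ for periodic Sobolev spaces defined by Fourier weights. \citet{austin} showed, in analogy with \citet{friedgut}, that $\ell_\infty$-Lipschitz functions are close to functions of few coordinates. Techniques borrowed from elsewhere are credited where they are used.

Sections~\ref{back} and~\ref{frame} fix the notation and the model. Section~\ref{sfull} treats bounded densities and Section~\ref{sintr} low intrinsic dimension. Section~\ref{proofs} proves the theorems, with the supporting lemmas proved in the appendix, and Section~\ref{concl} concludes.

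\section{Background}\label{back}

We write $a\precsim b$ if $a\le cb$, and $a\asymp b$ if also $b\precsim a$. Constants such as $c,c'$ may depend on $\beta$, $C$ and $\Psi$, and on $\bar b$, $\underline b$ or $\ds$ when these appear in the assumptions. \emph{They never depend on $n$ or $d$.} On $\R^d$, $\|\cdot\|$ is the $\ell_\infty$-norm, and balls are closed. We write $\|\cdot\|_\lambda$ for the norm of $\mathbb L_2(\lambda)$ and $\|\cdot\|_p$ for that of $\mathbb L_p([0,1]^d)$. Throughout, $n\ge3$, $k=\lfloor\beta\rfloor$ and $\alpha=\beta-k$.

\begin{defn}[H\"older functions]
For $0\le a\le1$, let $[g]_a=\sup_{x\ne y}|g(x)-g(y)|/\|x-y\|^a$. For a $k$ times continuously differentiable $f$ on $\R^d$ or on the cube, let
\[
\|f\|_{\cH^\beta}=\sum_{|s|\le k}\|\partial^sf\|_\infty+\sum_{|s|=k}[\partial^sf]_\alpha .
\]
We fix $\beta,C>0$ and put $\cH=\{f:\R^d\to\R:\ \|f\|_{\cH^\beta}\le C\}$.
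\end{defn}

Prefactors depend on how the ball is normalized. This is the ball of \citet{cb}, with the distance used in their proofs. \citet{nl} also sum over multi-indices and use the $\ell_\infty$-distance.

\begin{defn}[Neural networks]
$\RN(L,W,B)$ is the set of ReLU networks $\R^d\to\R$ with at most $L$ layers and at most $W$ nonzero weights and biases that are bounded in absolute value by $B$ on $[0,1]^d$.
\end{defn}

\section{Learning Framework}\label{frame}

Let $p_\theta(dy)=\exp(\theta y-\Psi(\theta))\,\nu(dy)$ be a natural exponential family on $\R$.

\begin{ass}\label{a1}
The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., with $x_i\sim\lambda$, $\lambda([0,1]^d)=1$ and $y_i\mid x_i\sim p_{f_0(x_i)}$.
\end{ass}
\begin{ass}\label{a2}
$f_0\in\cH$.
\end{ass}
\begin{ass}\label{a3}
The measure $\nu$ is not a point mass, and $\Psi$ is finite on a neighborhood of $[-2C,2C]$.
\end{ass}

By A\ref{a3}, $0<\sigma_2\le\Psi''\le\sigma_1$ on $[-2C,2C]$ for some constants $\sigma_1,\sigma_2$. We do not need these bounds on the whole line, so Bernoulli and Poisson responses are covered along with Gaussian ones.

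Given a class $\cF$, the estimator $\hat f$ is any measurable minimizer over $\cF$, to within $1$, of
\[
\cL(f)=\sum_{i=1}^nZ_f(x_i,y_i),\qquad Z_f(x,y)=\Psi(f(x))-\Psi(f_0(x))-y\,(f(x)-f_0(x)).
\]
The terms in $f_0$ do not affect the minimizer. Thus $\hat f$ is the maximum likelihood estimator, or equivalently the minimizer of the Bregman loss. For $|f|\le2C$, the excess risk $\E Z_f$ is a Kullback--Leibler divergence, and Taylor's theorem gives
\begin{equation}\label{kl}
\tfrac{\sigma_2}2\|f-f_0\|_\lambda^2\le\E Z_f\le\tfrac{\sigma_1}2\|f-f_0\|_\lambda^2 .
\end{equation}
We therefore state all bounds for $\|\hat f-f_0\|_\lambda^2$. The benchmark is the minimax risk
\[
\fM_n(\lambda)=\inf_{\tilde f}\sup_{f_0\in\cH}\E\|\tilde f-f_0\|_\lambda^2,
\]
where $\tilde f$ ranges over all estimators, including those that use $\lambda$.

\section{Sharp Rates for Distributions with Bounded Densities}\label{sfull}

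\begin{ass}\label{a4}
$\lambda$ has a Lebesgue density that is at most $\bar b$.
\end{ass}

Put $\ell_{n,d}=1$ if $\beta\ge1$, and $\ell_{n,d}=\log\left(e+\min\{d/\log n,\ \log n\}\right)$ if $\beta<1$. This factor is bounded unless $\beta<1$ and $d\gg\log n$, and it is always $O(\log\log n)$.

\begin{thm}\label{full}
Assume A\ref{a1}--A\ref{a4} and $\log d\le\sqrt n$. There are $L\precsim(d\wedge\log n)^4\log n$ and $W\precsim n^{\frac d{2\beta+d}}\log n$ such that, for $\cF=\RN(L,W,2C)$ and every $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\hat f-f_0\|_\lambda^2\precsim\left(\frac{\ell_{n,d}}{d\wedge\log n}\right)^{2\beta}\left(\frac{\log^4n}n\right)^{\frac{2\beta}{2\beta+d}}+\frac tn .
\]
The first term alone bounds $\E\|\hat f-f_0\|_\lambda^2$, up to a constant.
\end{thm}

For $d\le\log n$, the first term improves on \eqref{old} by a factor of order at least $d^{2\lfloor\beta\rfloor+2\beta}$. The power of $\log n$ falls from $5$ to $8\beta/(2\beta+d)$, so the logarithmic factor is bounded when $d\ge\log\log n$. The decay in $d$ is not special to the $\ell_\infty$-distance. With the Euclidean distance in $[\cdot]_\alpha$, the ball lies in $d^{\alpha/2}\cH$, and rescaling and clipping the approximants gives the prefactor $d^{\alpha-2\beta}$ for $d\le\log n$.

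For the converse we assume a lower bound on the density.

\begin{ass}\label{a5}
$\lambda$ has a Lebesgue density that is at least $\underline b>0$ on $[0,1]^d$.
\end{ass}

\begin{thm}[Minimax risk]\label{minimax}
Assume A\ref{a1}--A\ref{a3}, and let $\mathfrak r_{n,d}=(d\wedge\log n)^{-2\beta}\,n^{-\frac{2\beta}{2\beta+d}}$.
\begin{enumerate}
\item[(a)] Under A\ref{a5}, $\fM_n(\lambda)\succsim\mathfrak r_{n,d}$ for all $n$ and $d$.
\item[(b)] Under A\ref{a4}, $\fM_n(\lambda)\precsim\ell_{n,d}^{2\beta}\,\mathfrak r_{n,d}$ whenever $\log d\le\sqrt n$.
\end{enumerate}
\end{thm}

For example, let $\lambda$ be uniform and $\beta\ge1$. The minimax risk has order $d^{-2\beta}n^{-2\beta/(2\beta+d)}$ until $d$ reaches $\log n$. It then stays at order $(\log n)^{-2\beta}$ all the way to $d=e^{\sqrt n}$.

\section{Sharp Rates for Low Intrinsic Dimension}\label{sintr}

Let $\mathcal N_\epsilon(\lambda,\tau)$ be the least number of balls of radius $\epsilon$ whose union has $\lambda$-measure at least $1-\tau$.

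\begin{defn}[Entropic dimension, \citealp{cbgan}]
\[
\bar d_{2\beta}(\lambda)=\limsup_{\epsilon\downarrow0}\frac{\log\mathcal N_\epsilon(\lambda,\epsilon^{2\beta})}{\log(1/\epsilon)}.
\]
\end{defn}

A non-asymptotic result has to name the constant that this limit hides.

\begin{ass}\label{a6}
For some $A\ge1$ and $\ds>0$, $\mathcal N_\epsilon(\lambda,\epsilon^{2\beta})\le A\epsilon^{-\ds}$ for all $\epsilon\in(0,1]$.
\end{ass}

Every $\ds>\bar d_{2\beta}(\lambda)$ satisfies A\ref{a6} with some $A$. If $\lambda$ is carried by the image of $[0,1]^m$ under a map with $1$-Lipschitz coordinates, then $A=1$ and $\ds=m$ will do for every $d$. Define
\begin{equation}\label{kappa}
\kappa=\frac1\beta\sum_{q=1}^\infty\Big(\beta-q-\frac{\ds}2\Big)_+ .
\end{equation}

\begin{thm}\label{intr}
Assume A\ref{a1}--A\ref{a3}, A\ref{a6} and $n\ge Ad^\kappa$. There are $L\precsim\log n$ and $W\precsim(Ad^\kappa)^{\frac{2\beta}{2\beta+\ds}}n^{\frac{\ds}{2\beta+\ds}}\log n$ such that, for $\cF=\RN(L,W,2C)$ and every $t\ge1$, with probability at least $1-e^{-t}$,
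\[
\|\hat f-f_0\|_\lambda^2\precsim\left(\frac{Ad^\kappa}n\right)^{\frac{2\beta}{2\beta+\ds}}(\log n)^{4\beta+4}\log(ed)+\frac tn .
\]
The first term alone bounds the expected error, up to a constant. The constants do not depend on $A$.
\end{thm}

This implies the second bound in \eqref{old}. Given $\ds>\bar d_{2\beta}(\lambda)$, apply the theorem with an exponent strictly between the two, which absorbs the logarithms, and take $t=n^{\ds/(2\beta+\ds)}$. When $\kappa=0$, the network size does not depend on $d$ at all. When $\kappa>0$, the power of $d$ cannot be avoided.

\begin{thm}[Minimax lower bound]\label{intrlow}
Assume A\ref{a1}--A\ref{a3}. Let $\ds>0$, let $l$ be the number of positive terms in \eqref{kappa}, and put $\zeta=2l+l(l+1)/\ds$. If $d\ge\lceil\ds\rceil+l$ and $n\ge d^\zeta$, then some $\lambda$ satisfying A\ref{a6} with $A=1$ has
\[
\fM_n(\lambda)\succsim(d^\kappa/n)^{\frac{2\beta}{2\beta+\ds}} .
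\]
\end{thm}

The distribution may depend on $n$, so optimality is meant in the worst case over A\ref{a6}. In that sense, a polynomial cost in the ambient dimension is necessary if and only if $\ds<2\beta-2$.

\section{Proof of the Main Results}\label{proofs}

\subsection{Proof of the Upper Bounds}

\subsubsection{Generalization Error}

The following oracle inequality is of a standard type. What matters here is that $d$ enters only through its logarithm. The proof is in Appendix~\ref{apA}.

\begin{lem}[Oracle inequality]\label{oracle}
Assume A\ref{a1}--A\ref{a3}. Let $\cF=\RN(L,W,2C)$ with $L,W\ge2$, and put $H=WL\log W\log n+W\log d$. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\hat f-f_0\|_\lambda^2\precsim\inf_{f\in\cF}\|f-f_0\|_\lambda^2+\frac{H+t}n .
\]
\end{lem}

\subsubsection{Approximation Error}

Let $\chi_0=1$ and $\chi_m(u)=\sqrt2\cos(\pi mu)$. The products $\chi_\omega(x)=\prod_j\chi_{\omega_j}(x_j)$, $\omega\in\mathbb N_0^d$, form an orthonormal basis of $\mathbb L_2([0,1]^d)$. Write
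\[
g_\omega=\int g\chi_\omega,\qquad \rho(\omega)=\sum_{j=1}^d\log(1+\omega_j^2),\qquad E_R(g)^2=\sum_{\rho(\omega)>R}g_\omega^2 .
\]

\begin{lem}[Dimension-free Jackson inequality]\label{jackson}
For $\beta\ge0$, $R>0$ and $g$ on $[0,1]^d$,
\[
E_R(g)\precsim R^{-\beta}\|g\|_{\cH^\beta}.
\]
If $\beta\ge1$ and $b_j(R)^2=\sum_{\rho(\omega)>R}\log^2(1+\omega_j^2)\,g_\omega^2$, then also $\sum_jb_j(R)\precsim R^{1-\beta}\|g\|_{\cH^\beta}$.
\end{lem}

We apply this lemma with $R=d$ to the Taylor remainder on each cell of a grid. Doing so gains a factor $d^{-\beta}$ and costs $e^{O(d)}$ parameters per cell. The cost is harmless, because it is raised to the power $2\beta/(2\beta+d)$ in the final rate. For larger $d$ we use a single cell and keep few frequencies. Put $G(R)=R$ if $\beta\ge1$, and $G(R)=R\log(2+\min\{R,d/R\})$ if $\beta<1$.

\begin{lem}\label{apfull}
Let $f\in\cH$.
\begin{enumerate}
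\item[(a)] For each integer $M\ge1$ there is a linear space $V_M$, independent of $f$, with $\dim V_M\precsim(9M)^d$ and $\inf_{g\in V_M}\|f-g\|_2\precsim(dM)^{-\beta}$. The same order of accuracy is reached in $\RN(L,W,C)$ with $L\precsim d^4\log(2M)$ and $W\precsim(cM)^d\log(2M)$.
\item[(b)] For each $R\ge1$, some $g\in\RN(L,W,C)$ with $L\precsim R^5$ and $\log W\precsim G(R)$ has $\|f-g\|_2\precsim R^{-\beta}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{apintr}
Assume A\ref{a6}, and let $f\in\cH$ and $N\ge A$. Some $g\in\RN(L,W,C)$ with $L\precsim\log(eN)$ and $W\precsim N\log(eN)$ has
\[
\|f-g\|_\lambda\precsim(Ad^\kappa/N)^{\beta/\ds}\log^{2\beta+1}(eN).
\]
\end{lem}

Lemmas~\ref{jackson} and~\ref{apfull} are proved in Appendix~\ref{apB}, and Lemma~\ref{apintr} in Appendix~\ref{apC}.

\subsubsection{Proof of Theorem~\ref{full}}

The error never exceeds $9C^2$, so we may assume that $n$ exceeds a constant. For $M\le n$, the networks of Lemma~\ref{apfull}(a) have $H\precsim(c_1M)^d\log^4n$, where $c_1\ge9$ is at least the constant $c$ of that lemma. Let
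\[
n'=n/\log^4n,\qquad M=\big\lfloor(n')^{1/(2\beta+d)}/(2c_1)\big\rfloor .
\]
Fix $c_0\in(0,1)$ so small that $M\ge1$ whenever $d\le c_0\log n$ and $n$ is large.

\emph{Case 1: $d\le c_0\log n$.} By A\ref{a4}, the squared approximation error is $\precsim d^{-2\beta}(n')^{-2\beta/(2\beta+d)}$. Also $H/n\precsim2^{-d}(n')^{-2\beta/(2\beta+d)}$. Since $2^{-d}\precsim d^{-2\beta}$, Lemma~\ref{oracle} gives the claim.

\emph{Case 2: $d>c_0\log n$.} Now $n^{-2\beta/(2\beta+d)}\asymp1$. Apply Lemma~\ref{apfull}(b) with $R=\tau\log n/\ell_{n,d}$, where $\tau\in(0,1)$. We have
\[
\min\{R,d/R\}\le(\ell_{n,d}/\tau)\min\{\log n,\ d/\log n\},
\]
so $G(R)\le\tau(2+\log(1/\tau))\log n$. A small constant $\tau$ therefore gives $W\le n^{1/4}$, and $H/n\precsim n^{-1/4}$ because $\log d\le\sqrt n$. This is $\precsim R^{-2\beta}$, which is the required order.

The bound in expectation follows by integrating over $t$, since $1/n\precsim\mathfrak r_{n,d}$. \qed

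\subsubsection{Proof of Theorem~\ref{intr}}

Let $N=(Ad^\kappa)^{2\beta/(2\beta+\ds)}n^{\ds/(2\beta+\ds)}$. Then $A\le N\le n$ and
\[
(Ad^\kappa/N)^{2\beta/\ds}=N/n=(Ad^\kappa/n)^{2\beta/(2\beta+\ds)}.
\]
The networks of Lemma~\ref{apintr} have $H\precsim N\log^4n+N\log n\log d$. Apply Lemma~\ref{oracle}, and integrate over $t$ for the expectation. \qed

\subsection{Proof of the Minimax Rates}

We use a weighted form of Assouad's lemma \citep[see][Chapter 2]{tsy}.

\begin{lem}\label{assouad}
Let $J$ be finite and $v_i\ge0$ for $i\in J$. Let $f_\xi\in\cH$, $\xi\in\{\pm1\}^J$, satisfy $\|f_\xi-f_{\xi'}\|_\lambda^2\ge\sum_{i:\xi_i\ne\xi_i'}v_i$. Suppose that $n\sigma_1\|f_\xi-f_{\xi'}\|_\lambda^2\le1$ whenever $\xi$ and $\xi'$ differ in one entry. Then $\fM_n(\lambda)\ge\frac1{16}\sum_iv_i$.
\end{lem}

\begin{proof}
If $f_{\hat\xi}$ is the member nearest to an estimator $\tilde f$, then $\|\tilde f-f_\xi\|_\lambda^2\ge\frac14\sum_iv_i\mathbf 1\{\hat\xi_i\ne\xi_i\}$. By \eqref{kl} and Pinsker's inequality, the sample laws of neighboring members are within total variation $1/2$. Under the uniform prior, each $\hat\xi_i$ is therefore wrong with probability at least $1/4$.
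\end{proof}

\subsubsection{Proof of Theorem~\ref{minimax}(a)}

The usual product bumps lose a factor exponential in the dimension. We replace them by the softmax weights of a random point configuration.

Let $m=d\wedge\lceil\log n\rceil$ and $M=6e\,n^{1/(2\beta+m)}$. All functions below depend on the first $m$ coordinates only. Put
\[
V(u)=\sum_{j=1}^m\Big(\sqrt{1+M^2u_j^2}-1\Big),\qquad K=\{V\le2m\}\subset\R^m,\qquad v=\Leb(K).
\]
The set $K$ lies in the $\ell_1$-ball of radius $3m/M$, so $v\le(6m/M)^m/m!\le(6e/M)^m$. Since $V$ is convex and $V(0)=0$,
\begin{equation}\label{growth}
\Leb\{V\le2m+u\}\le\big(1+\tfrac u{2m}\big)^mv\le e^{u/2}v\qquad(u\ge0).
\end{equation}

\emph{The configuration.} Let $\{z_i\}$ be a Poisson process of intensity $1/v$ on $[0,1]^m+K$. Define
\[
e_i(x)=e^{-V(x-z_i)},\qquad w_i=\frac{e_i}{\sum_{i'}e_{i'}},\qquad S_i=\{x\in[0,1]^m\cap(z_i+K):\ w_i(x)\ge3/4\}.
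\]
The sets $S_i$ are disjoint. Fix $x\in[0,1]^m$ and consider three independent events.
\begin{itemize}
\item Exactly one point has $V(x-z_i)\le2m$. This has probability $e^{-1}$.
\item No point has $2m<V(x-z_i)\le2m+6$. By \eqref{growth}, this has probability at least $\exp(1-e^3)$.
\item The sum of $e^{2m}e_i(x)$ over the points with $V(x-z_i)>2m+6$ is at most $1/3$. By \eqref{growth}, the mean of this sum is at most $\int_6^\infty e^{-u}e^{u/2}du<1/6$. So this has probability at least $1/2$.
\end{itemize}
Together they imply $x\in\bigcup_iS_i$. By Fubini's theorem we can fix a finite configuration with $\sum_i\Leb(S_i)\ge p_0:=\frac12\exp(-e^3)$.

Let $J=\{i:\int w_i\,d\lambda\le2v/p_0\}$. Since $\sum_iw_i=1$, at most $p_0/(2v)$ indices lie outside $J$. Each has $\Leb(S_i)\le v$, so $\sum_{i\in J}\Leb(S_i)\ge p_0/2$.

\emph{Smoothness.} Let $g^\xi=\sum_{i\in J}\xi_iw_i$. Each derivative of $\sqrt{1+u^2}$ of positive order is bounded, so $|\partial^se_i|\precsim M^{|s|}e_i$ for $|s|\le k+1$. Apply Leibniz's rule to $g^\xi\sum_ie_i=\sum_{i\in J}\xi_ie_i$. Induction on $|s|$ gives $|\partial^sg^\xi|\precsim M^{|s|}$ on $\R^m$, with constants free of $m$ and of the number of points. For $|s|=k$, it follows that
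\[
[\partial^sg^\xi]_\alpha\le[\partial^sg^\xi]_0^{1-\alpha}[\partial^sg^\xi]_1^\alpha\precsim M^k(mM)^\alpha .
\]
There are $O(m^k)$ multi-indices, so $\|g^\xi\|_{\cH^\beta}\precsim(mM)^\beta$. Hence $f_\xi=ag^\xi\in\cH$ for $a=c(mM)^{-\beta}$ with $c$ small.

\emph{Testing.} If $\xi_i\ne\xi_i'$, then $|f_\xi-f_{\xi'}|\ge2a(\frac34-\frac14)=a$ on $S_i$. We may thus take $v_i=\underline b\,a^2\Leb(S_i)$. For neighbors,
\[
n\|f_\xi-f_{\xi'}\|_\lambda^2\le8na^2v/p_0\le8c^2/p_0 .
\]
For small $c$, Lemma~\ref{assouad} gives $\fM_n(\lambda)\succsim a^2\asymp m^{-2\beta}n^{-2\beta/(2\beta+m)}$. This is $\succsim\mathfrak r_{n,d}$, because either $m=d$ or $n^{-2\beta/(2\beta+m)}\ge e^{-2\beta}$. \qed

\subsubsection{Proof of Theorem~\ref{minimax}(b)}

If $d>c_0\log n$ or $n$ is bounded, Theorem~\ref{full} suffices. Otherwise we maximize the likelihood over a net, in the manner of \citet{lecam}. Take $M=\lfloor n^{1/(2\beta+d)}/18\rfloor\ge1$ and $N=\dim V_M$. By Lemma~\ref{apfull}(a), there is $\epsilon$ with $N/n\le\epsilon^2\precsim\mathfrak r_{n,d}$ such that $\cH$ lies within $\epsilon$ of $V_M$ in $\mathbb L_2(\lambda)$.

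Let $\cF$ be a maximal $4\epsilon$-separated subset of $\cH$. Its projection on $V_M$ is $2\epsilon$-separated, so at most $(1+u)^N$ members lie within $u\epsilon$ of $f_0$. By \eqref{mgf} in Appendix~\ref{apA},
\[
\E\sum_{g\in\cF}\exp\Big(-\tfrac12\cL(g)+\tfrac c2n\|g-f_0\|_\lambda^2\Big)\le\sum_{u=1}^\infty(1+u)^Ne^{-c(u-1)^2N/2}\le e^{O(N)}.
\]
So with probability at least $1-e^{-t}$, $cn\|\hat f-f_0\|_\lambda^2\le\cL(\hat f)+O(N+t)$. Some $g\in\cF$ is within $4\epsilon$ of $f_0$, and \eqref{mgf} gives $\cL(g)\precsim n\epsilon^2+t$ with probability at least $1-e^{-t}$. Use $\cL(\hat f)\le\cL(g)+1$ and integrate over $t$. \qed

\subsubsection{Proof of Theorem~\ref{intrlow}}

Let $m=\lceil\ds\rceil$. If $l\ge1$, let $D$ be the largest power of two with $m+lD\le d$, so that $D\asymp d$. If $l=0$, let $D=1$. Put
\[
r=\tfrac12(D^\zeta/n)^{1/(2\beta+\ds)}\le\tfrac12,\qquad r_q=rD^{-q/\ds}\quad(0\le q\le l),\qquad r_{l+1}=0 .
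\]
Let $T=\lfloor r^{-\ds/m}\rfloor$ and $U=r\{0,\dots,T-1\}^m\subset[0,1]^m$. Then $2^{-m}r^{-\ds}\le|U|\le r^{-\ds}$.

Split the coordinates into blocks $x^{(0)}\in\R^m$ and $x^{(1)},\dots,x^{(l)}\in\R^D$, and set the rest to zero. Under $\lambda$ the blocks are independent. The block $x^{(0)}$ is uniform on $U$. For $q\ge1$, the vector $(x^{(q)}-\frac12)/r_q$ is a uniformly chosen row of a $D\times D$ Hadamard matrix.

If $r\le\epsilon\le1$, the support is covered by $\max\{1,Tr/\epsilon\}^m\le\epsilon^{-\ds}$ balls of radius $\epsilon$. If $r_{q+1}\le\epsilon<r_q$, it is covered by $|U|D^q\le r_q^{-\ds}\le\epsilon^{-\ds}$ balls. Hence A\ref{a6} holds with $A=1$.

Fix a smooth $b$ supported in $[-\frac13,\frac13]^m$ with $b(0)=1$. For $u\in U$ and $j\in\{1,\dots,D\}^l$, let
\[
\varphi_{u,j}(x)=c\,r^\beta D^{-l}\,b\Big(\frac{x^{(0)}-u}r\Big)\prod_{q=1}^l\sin\Big(\frac{x^{(q)}_{j_q}-1/2}r\Big),\qquad f_\xi=\sum_{u,j}\xi_{u,j}\varphi_{u,j}.
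\]
For fixed $j$, the terms have disjoint supports and involve the same $m+l$ variables. Their sum therefore has H\"older norm $\precsim cD^{-l}$, and $f_\xi\in\cH$ for small $c$. The columns of a Hadamard matrix are orthogonal, so the $\varphi_{u,j}$ are orthogonal in $\mathbb L_2(\lambda)$. Moreover,
\[
\|\varphi_{u,j}\|_\lambda^2=\frac{c^2r^{2\beta}}{|U|D^{2l}}\prod_{q=1}^l\sin^2(D^{-q/\ds})\asymp c^2r^{2\beta+\ds}D^{-\zeta}\asymp\frac{c^2}n .
\]
For small $c$, Lemma~\ref{assouad} gives
\[
\fM_n(\lambda)\succsim\frac{|U|D^l}n\asymp n^{-\frac{2\beta}{2\beta+\ds}}\,D^{\frac{2\beta l-l\ds-l(l+1)}{2\beta+\ds}} .
\]
By \eqref{kappa}, $2\beta l-l\ds-l(l+1)=2\beta\kappa$. \qed

\section{Conclusion}\label{concl}

We have determined the power of the ambient dimension in the error of supervised deep learning with exponential families. It is negative for bounded densities. For intrinsically low-dimensional data it is zero, unless the smoothness exceeds $1+\ds/2$.

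Some gaps remain. We have not removed the factor $\ell_{n,d}^{2\beta}$ when $\beta<1$ and $d\gg\log n$, and the logarithms in Theorem~\ref{intr} are not optimized. As in \citet{cb}, the network size is chosen using the parameters of the problem, the weights are unrestricted in magnitude, and optimization error is not considered.

\appendix

\section{Proof of the Oracle Inequality (Lemma~\ref{oracle})}\label{apA}

Let $|g|\le2C$ and $\Delta=g-f_0$. For $u\in\{-\frac12,\frac13\}$, we have $|f_0-u\Delta|\le2C$ and
\[
\log\E[e^{uZ_g}\mid x]=u(\Psi(g)-\Psi(f_0))+\Psi(f_0-u\Delta)-\Psi(f_0).
\]
This is at most $-\sigma_2\Delta^2/8$ for $u=-\frac12$, and at most $\sigma_1\Delta^2$ for $u=\frac13$. Since $\Delta$ is bounded, integrating over $x$ gives
\begin{equation}\label{mgf}
\E e^{-\cL(g)/2}\le e^{-cn\|\Delta\|_\lambda^2},\qquad\E e^{\cL(g)/3}\le e^{c'n\|\Delta\|_\lambda^2}.
\end{equation}

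Hidden units whose incoming weights and bias all vanish can be deleted. So $\cF$ is contained in a union of $\exp(O(W\log(LWd)))$ architectures with at most $W$ parameters. Each has pseudo-dimension $O(WL\log W)$ \citep{bhlm}. On any $m$ points, a class of pseudo-dimension $P$ with values in an interval of length $B$ has a sup-norm $\epsilon$-cover of size at most $(1+mB/\epsilon)^P$ \citep[Theorem 12.2]{ab}. Hence on any $2n$ points, $\cF$ has a $(C/n)$-cover of size $e^{O(H)}$ with values in $[-2C,2C]$.

Let $\lambda_n$ be the empirical law of the $x_i$, and fix $f^*\in\cF$. Each of the following fails with probability at most $3e^{-t}$.
\begin{enumerate}
\item[(i)] $\cL(f^*)\precsim n\|f^*-f_0\|_\lambda^2+t$. This follows from \eqref{mgf}.
\item[(ii)] $\cL(g)\ge\frac{\sigma_2}4n\|g-f_0\|_{\lambda_n}^2-O(H+t)$ for all $g$ in the cover at $x_1,\dots,x_n$. This follows from the conditional bound with $u=-\frac12$ and a union bound.
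\item[(iii)] $n^{-1}\sum_i|y_i|\precsim t$. This follows from $\E e^{C|y|}\precsim1$ and the inequalities of Jensen and Markov.
\item[(iv)] $\|f-f_0\|_\lambda^2\precsim\|f-f_0\|_{\lambda_n}^2+(H+t)/n$ for all $f\in\cF$.
\end{enumerate}
Item (iv) follows from Theorem 11.2 of \citet{gkkw}. For a class of functions bounded by $B$, that theorem bounds the probability that $\|h\|_\lambda-2\|h\|_{\lambda_n}>\epsilon$ for some member $h$ by $3e^{-n\epsilon^2/(288B^2)}$ times the expected empirical $\mathbb L_2$ covering number on $2n$ points at radius $\sqrt2\epsilon/24$.

Since $|Z_f-Z_g|\precsim(1+|y|)|f-g|$, item (iii) extends (ii) to all of $\cF$, with different constants. Combine this with $\cL(\hat f)\le\cL(f^*)+1$, (i) and (iv). Finally, replace $t$ by $t+3$ and choose $f^*$ within $1/n$ of the infimum. \qed

\section{Proof of Approximation Results for Bounded Densities}\label{apB}

Extend functions on the cube to be even and $2$-periodic in each variable. This preserves Lipschitz constants, and preserves norms if the torus has mass one. Let $P_t$ multiply $g_\omega$ by $e^{-t\rho(\omega)}$. The function $(1+m^2)^{-t}$ is the characteristic function of a difference of two independent Gamma variables of shape $t$. So $P_t$ is convolution with a probability measure, and $[P_tg]_1\le[g]_1$.

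\subsection{Proof of Lemma~\ref{jackson}}

\emph{Step 1: an energy bound.} We claim that for Lipschitz $g$,
\begin{equation}\label{energy}
\sum_\omega\rho(\omega)g_\omega^2\le\tfrac4\pi\|g\|_2\,[g]_1 .
\end{equation}
Let $\tau_{j,h}$ be translation by $h$ in coordinate $j$. The identity $\log(1+m^2)=2\int_0^\infty(1-\cos mu)e^{-u}\frac{du}u$ and Parseval's formula give
\[
\sum_\omega\rho(\omega)g_\omega^2=\int_0^\infty\sum_j\|\tau_{j,u/\pi}g-g\|_2^2\;e^{-u}\frac{du}u ,
\]
with norms taken on the torus. The inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$, familiar from the Mazur map, yields
\[
\|\tau_{j,h}g-g\|_2^2\le2h\,\|\partial_j(g|g|)\|_1=4h\int|g|\,|\partial_jg| .
\]
The norm dual to $\ell_\infty$ is $\ell_1$, so $\sum_j|\partial_jg|\le[g]_1$ almost everywhere. This proves \eqref{energy}.

\emph{Step 2: Lipschitz functions.} Let $[g]_1\le1$ and $\Theta=\sup_{R>0}RE_R(g)$. This is finite because $\rho(\omega)\le\sum_j\omega_j$ and $\nabla g\in\mathbb L_2$. The function $h=(1-P_{1/R})^2g$ has $[h]_1\le4$ and
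\[
\|h\|_2^2\le\sum_\omega\Big(1\wedge\frac{\rho(\omega)}R\Big)^4g_\omega^2=\int_0^R\frac{4u^3}{R^4}E_u(g)^2\,du\le\frac{2\Theta^2}{R^2}.
\]
Applying \eqref{energy} to $h$ gives $(1-e^{-1})^4R\,E_R(g)^2\le16\sqrt2\,\Theta/(\pi R)$. Multiplying by $R$ and taking the supremum gives $\Theta^2\precsim\Theta$. Hence, for every Lipschitz $g$,
\begin{equation}\label{lip}
E_R(g)\precsim[g]_1/R .
\end{equation}

\emph{Step 3: $\beta<1$.} The case $\beta=0$ is Bessel's inequality. For $0<\beta<1$, the inf-convolution $g^R(x)=\min_y\{g(y)+[g]_\beta R^{1-\beta}\|x-y\|\}$ satisfies
\begin{equation}\label{infconv}
\|g^R\|_\infty\le\|g\|_\infty,\qquad[g^R]_1\le[g]_\beta R^{1-\beta},\qquad\|g-g^R\|_\infty\le[g]_\beta R^{-\beta}.
\end{equation}
The claim follows by applying \eqref{lip} to $g^R$.

\emph{Step 4: induction on $k$.} Let $\beta\ge1$ and $a_j=\log(1+\omega_j^2)$. Note that $a_j\le\omega_j$ and $a_j^\beta\precsim\omega_j$. If $\rho(\omega)>R$, then $a_j>R/2$ or $\rho(\omega)-a_j>R/2$.

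In the first case $a_j\precsim R^{1-\beta}\omega_j$. These frequencies contribute $\precsim R^{2-2\beta}\|\partial_jg\|_2^2$ to $b_j(R)^2$. For the second case, integrate by parts in $x_j$, and use Parseval's formula for the sine basis and then the induction hypothesis:
\[
\sum_{\rho(\omega)-a_j>R/2}\pi^2\omega_j^2g_\omega^2=\int_0^1E_{R/2}\big(\partial_jg(x_j,\cdot)\big)^2dx_j\precsim R^{2-2\beta}\|\partial_jg\|_{\cH^{\beta-1}}^2 .
\]
Thus $b_j(R)\precsim R^{1-\beta}\|\partial_jg\|_{\cH^{\beta-1}}$. Since $\sum_j\|\partial_jg\|_{\cH^{\beta-1}}\le k\|g\|_{\cH^\beta}$, the second claim follows. Minkowski's inequality gives $RE_R(g)\le\sum_jb_j(R)$, which proves the first. \qed

\subsection{Selecting Few Frequencies}

Let $|\omega|_0$ be the number of nonzero entries of $\omega$, so that $|\omega|_0\le\rho(\omega)/\log2$. The next lemma is needed only for $\beta<1$. Its method, a random splitting of the coordinates followed by hypercontractivity, comes from \citet{kklms}. The weighted form parallels the Bohnenblust--Hille arguments of \citet{pt}, \citet{iv} and \citet{sv}.

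\begin{lem}\label{bh}
If $\|g\|_\infty\le1$ and $[g]_1\le1$, then $\Phi(g):=\sum_{\omega\ne0}|\omega|_0^{-60}|g_\omega|^{2-1/(3\rho(\omega))}\le2$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{hyper}
\|P_th\|_2\le\|h\|_p\qquad\text{for }\tfrac32\le p<2,\quad t\ge6/s,\quad\text{where }\tfrac1s=\tfrac1p-\tfrac12 .
\end{equation}
Let $p'\in(2,3]$ be conjugate to $p$. By duality and tensorization through Minkowski's inequality, it suffices to prove $\|P_th\|_{p'}\le\|h\|_2$ on the circle. For $h_0=h-\int h$, the Hausdorff--Young and H\"older inequalities give
\[
\|P_th_0\|_{p'}\le\Big(2\sum_{m\ge1}(1+m^2)^{-6}\Big)^{1/s}\|h_0\|_2\le e^{-3/s}\|h_0\|_2 .
\]
For $p'\ge2$ one has $\|u\|_{p'}^2\le(\int u)^2+(p'-1)\|u-\int u\|_{p'}^2$ \citep[Theorem 1]{rx}. Since $(p'-1)e^{-6/s}\le(p'-1)e^{2-p'}\le1$, this proves \eqref{hyper}.

We now induct on $d$. All exponents in $\Phi$ are at least $3/2$. If the only nonzero entry of $\omega$ is $\omega_j=m$, then $|g_\omega|\le\sqrt2\|\partial_jg\|_1/(\pi m)$. As $\sum_j\|\partial_jg\|_1\le1$, these terms contribute at most $(\sqrt2/\pi)^{3/2}\sum_mm^{-3/2}<1$.

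Split the coordinates into two blocks by fair coins, and write $\omega=(\omega',\omega'')$. Call $\omega\ne0$ balanced if $|\omega'|_0$ and $|\omega''|_0$ are both at most $0.9|\omega|_0$. Both parts are then nonzero. By Chebyshev's inequality, each $\omega$ with $|\omega|_0\ge2$ is balanced with probability at least $1/5$.

Fix a split into nonempty blocks. For nonzero $\omega',\omega''$, put $a=\rho(\omega')$, $b=\rho(\omega'')$ and
\[
Q_1(\omega')=\sum_{\omega''}e^{-2b/a}g_\omega^2,\qquad Q_2(\omega'')=\sum_{\omega'}e^{-2a/b}g_\omega^2 .
\]
Let $\vartheta=1/(6(a+b))$ and suppose $g_\omega\ne0$. Comparing $g_\omega^2$ with $Q_1Q_2$ gives
\[
(g_\omega^2)^{1-\vartheta}\le(g_\omega^2+Q_1Q_2)(Q_1Q_2)^{-\vartheta}.
\]
The arithmetic--geometric mean inequality, with weights $a/(a+b)$ and $b/(a+b)$, gives
\[
(Q_1Q_2)^{-\vartheta}\le e^2\Big(e^{-2b/a}Q_1^{-1/(6a)}+e^{-2a/b}Q_2^{-1/(6b)}\Big).
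\]
Since $\sum Q_2\le1$, we have $\sum_{\omega''}(g_\omega^2+Q_1Q_2)e^{-2b/a}\le2Q_1$. The balanced frequencies therefore contribute at most
\[
2e^2(0.9)^{60}\sum_{\omega'\ne0}|\omega'|_0^{-60}Q_1^{1-1/(6a)},
\]
plus the symmetric term.

Let $h(z)$ be the coefficient at $\omega'$ of the restriction $g(\cdot,z)$, and let $p=2-1/(3a)$. Then $6/s=1/(ap)\le1/a$, so \eqref{hyper} gives $Q_1\le\|P_{1/a}h\|_2^2\le\|h\|_p^2$. The last sum is thus at most $\int\Phi(g(\cdot,z))\,dz$, which is at most $2$ by induction. Averaging over the split yields $\Phi(g)\le1+40e^2(0.9)^{60}<2$.
\end{proof}

For $u\ge1$ we also have the elementary count
\begin{equation}\label{count}
\#\{\rho\le R\}\le e^{uR}\Big(\sum_{m\ge0}(1+m^2)^{-u}\Big)^d\le e^{uR}(1+2^{2-u})^d .
\end{equation}

\begin{lem}\label{sparse}
For $f\in\cH$ and $R\ge1$, there is $\Omega\subseteq\{\rho\le R\}$ with $\log|\Omega|\precsim G(R)$ and $\sum_{\omega\notin\Omega}f_\omega^2\precsim R^{-2\beta}$.
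\end{lem}

\begin{proof}
Lemma~\ref{jackson} handles the frequencies with $\rho>R$. We always keep $\omega=0$.

\emph{Case $\beta<1$.} Keeping all of $\{\rho\le R\}$ and taking $u=\log_2(2+d/R)$ in \eqref{count} gives $\log|\Omega|\precsim R\log(2+d/R)$. Alternatively, let $g=f^R/(CR^{1-\beta})$, with $f^R$ as in \eqref{infconv}, and keep only the frequencies with $g_\omega^2\ge(2R)^{-372R}$. Then $\log|\Omega|\precsim R\log(2R)$. Each discarded frequency with $\rho\le R$ has $|g_\omega|^{1/(3\rho(\omega))}\le(2R)^{-62}$ and $|\omega|_0\le2R$. By Lemma~\ref{bh}, their squared coefficients sum to at most $R^{-2}$. By \eqref{infconv}, the corresponding sum for $f$ is $\precsim R^{-2\beta}$. Use the smaller of the two sets.

\emph{Case $\beta\ge1$.} For $i\ge1$, let $R_i=2^{-i}R$ and $\Lambda_i=2^{i(\beta+1)}$. Consider the shell $R_i<\rho\le2R_i$, and ignore it if all its coefficients vanish. Put
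\[
p_j=\frac{b_j(R_i)}{\sum_{j'}b_{j'}(R_i)},\qquad w(\omega)=\sum_{j:\,\omega_j\ne0}\frac1{p_j},
\]
where the $b_j$ are those of $f$. Frequencies in the shell with $w=\infty$ have zero coefficients. Over the rest of the shell, Lemma~\ref{jackson} gives
\[
\sum w(\omega)f_\omega^2\precsim\sum_{j:\,p_j>0}\frac{b_j(R_i)^2}{p_j}=\Big(\sum_jb_j(R_i)\Big)^2\precsim R_i^{2-2\beta}.
\]
Keep the frequencies with $w\le\Lambda_i^2R_i^2$. The discarded mass is $\precsim4^{-i}R^{-2\beta}$, which is summable in $i$.

A kept frequency has $|\omega|_0\le3R_i$. Using $e^{-1/u}\le u$ in the second step, it satisfies
\[
e^{-3R_i}\Lambda_i^{-6R_i}\le\prod_{j:\,\omega_j\ne0}\frac{\exp(-1/(p_j\Lambda_i^2R_i))}{\Lambda_i^2(1+\omega_j^2)}\le\prod_{j:\,\omega_j\ne0}\frac{p_jR_i}{1+\omega_j^2}.
\]
Summed over all $\omega$, the right side is at most $\prod_j(1+2p_jR_i)\le e^{2R_i}$. So we keep at most $e^{5R_i}\Lambda_i^{6R_i}=e^{O(R)}$ frequencies from the shell. Only $O(\log(2R))$ shells are nonempty.
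\end{proof}

\subsection{Network Tools}\label{tools}

\emph{Products.} A product of two numbers in $[-1,1]$ can be computed to accuracy $\delta$ with $O(\log(2/\delta))$ layers and weights \citep[Proposition 3]{yar}. Suppose that a network of depth $L_0$ and size $W_0$ outputs features bounded by $B\ge2$. Let $F$ be a sum of $S$ products of at most $K$ features. Chain rescaled multiplications of accuracy $\delta/(SKB^K)$, and carry waiting values by $u=u_+-(-u)_+$. This computes $F$ to accuracy $\delta$ with depth $L_0+L_1$ and size $O(W_0+SL_1)$, where
\[
L_1\precsim K^3\log(BS/\delta).
\]
Two more units clip the output to $[-C,C]$. Clipping cannot increase the distance to a function in $\cH$.

\emph{Thresholds.} The function $1\wedge u(x_j-a)_+$ equals $\mathbf 1\{x_j>a\}$ outside $\{a<x_j<a+1/u\}$. Under any fixed probability measure, the mass of this set tends to zero as $u\to\infty$. Since the output is clipped, we may treat finitely many coordinate thresholds as exact, at an arbitrarily small cost in $\mathbb L_2$.

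\subsection{Proof of Lemma~\ref{apfull}}

(b) Take $\Omega$ from Lemma~\ref{sparse}. Each $\omega\in\Omega$ has at most $2R$ nonzero entries, each at most $e^{R/2}$. In $\sum_\Omega f_\omega\chi_\omega$, replace each univariate cosine by its piecewise linear interpolant on $\lceil|\Omega|e^{2R}\rceil$ equal intervals, extended by constants outside $[0,1]$. The sum changes uniformly by
\[
\precsim R\,2^Re^{R/2}e^{-2R}\|f\|_2\precsim R^{-\beta}\|f\|_2 .
\]
One hidden layer with $O(|\Omega|^2e^{3R})$ weights computes these interpolants. Apply the product construction with $K\precsim R$, $S=|\Omega|$ and $\delta=R^{-\beta}/2$.

(a) Let $T_z^q$ be the operator that takes the Taylor polynomial of degree $q$ at $z$. For $|s|\le k$, put
\[
\gamma_s=\|\partial^sf\|_\infty+\sum_{s'\ge s,\ |s'|=k}[\partial^{s'}f]_\alpha .
\]
Each $s'$ dominates at most $2^k$ multi-indices. Together with Taylor's theorem, this gives
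\begin{equation}\label{taylor}
\sum_s\gamma_s\le2^kC,\qquad|\partial^s(f-T_z^kf)(x)|\le\gamma_s\|x-z\|^{\beta-|s|}.
\end{equation}
Divide the cube into $M^d$ equal cells. On the cell with lower corner $z$, let $g(u)=(f-T_z^kf)(z+u/M)$ for $u\in[0,1]^d$. By \eqref{taylor}, $\|g\|_{\cH^\beta}\precsim M^{-\beta}$. Lemma~\ref{jackson} then gives $E_d(g)\precsim(dM)^{-\beta}$.

Let $V_M$ consist of the functions that equal, on each cell, a polynomial of degree at most $k$ plus a combination of the rescaled $\chi_\omega$ with $\rho(\omega)\le d$. By \eqref{count} with $u=1$, there are at most $9^d$ such frequencies. This proves the first claim.

For the network, interpolate the cosines on each cell as in (b), with $R=d$ and with $g$ in place of $f$. Include the indicator of the cell, which costs $O(d)$ weights, as a factor in every term. Apply the product construction with $K\le d+k+2$, $S\precsim(9M)^d$, $B\precsim1$ and $\delta=(dM)^{-\beta}/2$. \qed

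\section{Proof of Approximation Results for Low Intrinsic Dimension}\label{apC}

We first locate $x$ without reading all of its coordinates. The tree below adapts the $\ell_\infty$ search structure of \citet{indyk}.

\begin{lem}\label{tree}
Let $Z\subset[0,1]^d$ with $1\le|Z|\le N$, and let $r>0$. There is a decision tree of coordinate thresholds with at most $eN$ leaves, labeled by points of $Z$, whose output $z(x)$ satisfies
\[
\|x-z(x)\|\precsim r\log^2(eN)\qquad\text{whenever }\dist(x,Z)\le r.
\]
Its leaf indicators can be computed from the thresholds with depth $O(\log(eN))$ and $O(N\log(eN))$ weights.
\end{lem}

\begin{proof}
Let $\eta=1/\log(eN)$ and $U=\lceil\log_2(2N)/\eta\rceil$. Each node holds a subset of $Z$, starting with $Z$ at the root. A node whose subset has diameter at most $4rU$ is a leaf, labeled by any of its points.

Consider any other node, holding $m$ points. Some coordinate $j$ has range longer than $4rU$. After a reflection if necessary, at most $m/2$ points lie strictly below the midpoint of that range. Let $a$ be its lower end, and let $m_u$ count the points with $z_j\le a+2ru$. Then $1\le m_0\le m_U\le m/2$, so $m_{u+1}\le2^\eta m_u$ for some $u<U$.

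Test whether $x_j\le a+(2u+1)r$. If so, pass on the points with $z_j\le a+(2u+2)r$. If not, pass on those with $z_j>a+2ur$. Any point within $r$ of $x$ survives, which proves the distance bound. Both children are nonempty and smaller than the parent, and
\[
m_{u+1}^{1+\eta}+(m-m_u)^{1+\eta}\le2^\eta m_u(m/2)^\eta+(m-m_u)m^\eta=m^{1+\eta}.
\]
Hence there are at most $N^{1+\eta}\le eN$ leaves.

For each edge, form the indicator that $x$ fails its test. Along a depth-first traversal, list this indicator with a plus sign on descent and a minus sign on ascent. The prefix sum $s$ at a leaf counts the failed tests on its path, so the leaf indicator is $(1-s)_+$. Recursive doubling computes all prefix sums in $O(\log(eN))$ layers of $O(N)$ weights each.
\end{proof}

\subsection{Proof of Lemma~\ref{apintr}}

A full Taylor polynomial on every cell would cost of order $d^k$ weights per cell. We instead store complete polynomials of degree $q$ only on a partition with about $N/d^q$ cells, through Abel--Gontcharov interpolation \citep[see][]{davis}. The remaining terms are sampled by Maurey's method \citep{pisier}.

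\emph{Step 1: nested centers.} Let $I\ge0$ be the largest integer with $A4^{I\ds}\le N$. Put $r_i=4^{i-I}$ for $0\le i\le I$, and $\Lambda=\log^2(eN)$. Then $r_0\asymp(A/N)^{1/\ds}$ and $I\precsim\log N$. By A\ref{a6}, there are nonempty sets $Z_i\subset[0,1]^d$ with
\[
|Z_i|\le N4^{-i\ds},\qquad\lambda\{\dist(\cdot,Z_i)>r_i\}\le r_i^{2\beta}.
\]
Let $z_0=z_0(x)$ be the output of Lemma~\ref{tree} for $(Z_0,r_0)$. Let $z_{i+1}$ be the point of $Z_{i+1}$ nearest to $z_i$, with a fixed rule for ties. Thus $z_i$ determines all later centers.

Define $h_0=\|x-z_0\|$, $h_{i+1}=2h_i+\dist(x,Z_{i+1})$ for $i<I$, and $h_{I+1}=h_I+1$. These functions increase with $i$, and $\|x-z_i\|\le h_i$ by the triangle inequality. Distances in the cube are at most one, so $\int h_0^{2\beta}d\lambda\precsim(\Lambda r_0)^{2\beta}$ and $\int\dist(\cdot,Z_i)^{2\beta}d\lambda\le2r_i^{2\beta}$. Summing a geometric series gives
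\begin{equation}\label{radii}
\|h_{i+1}\|_{\mathbb L_{2\beta}(\lambda)}\precsim\Lambda r_i\qquad(0\le i\le I).
\end{equation}
When $2\beta<1$, this uses the subadditivity of $u^{2\beta}$ in place of the triangle inequality.

\emph{Step 2: sampling.} By \eqref{taylor}, the function $x\mapsto(T^k_{z_0}f)(x)$ is within $O((\Lambda r_0)^\beta)$ of $f$ in $\mathbb L_2(\lambda)$. Write
\[
T_{z_0}^kf=\sum_{i=0}^I\Delta_i,\qquad\Delta_i=T^k_{z_i}f-T^k_{z_{i+1}}f\quad(i<I),\qquad\Delta_I=T^k_{z_I}f .
\]
For fixed $x$, these are polynomials in a free variable $y$. We may assume $f\ne0$. Draw a multi-index $s$ with probability proportional to $\gamma_s$. Expanding around $z_i$ and using \eqref{taylor}, we get $\Delta_i=\E_s\psi_{i,s}$, where
\[
\psi_{i,s}(y)=a_{i,s}(z_i)(y-z_i)^s,\qquad|a_{i,s}(z_i)|\le2^kC\,(1\wedge2h_{i+1})^{\beta-|s|}.
\]
Let $\tilde\Delta_i$ be the average of $\psi_{i,s}$ over $m_i=\lceil4^{i\ds}\rceil$ independent draws. The same draws are used for every $x$.

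\emph{Step 3: correcting the low degrees.} For $0\le q\le k$, let $j_q$ be the least integer $j\ge0$ with $4^{j\ds}\ge d^q$. When $j_q\le I$, write $T_q=T^q_{z_{j_q}}$. For each $i$, let $p=p(i)\le k$ be the largest index with $j_p\le i$. Define
\[
\mathcal R_i=(1-T_0)(1-T_1)\cdots(1-T_p),\qquad F(x)=\sum_{i=0}^I\big[\Delta_i-\mathcal R_i(\Delta_i-\tilde\Delta_i)\big](x).
\]
If $p=k$, then $\mathcal R_i$ annihilates polynomials of degree at most $k$, and level $i$ contributes no error.

Suppose $p<k$, and let $g=\mathcal R_i\psi_{i,s}$. Its derivatives of order $p+1$ are those of $\psi_{i,s}$. For $q\le p$, its derivatives of order $q$ vanish at $z_{j_q}$: the factor $1-T_q$ makes them vanish, and the factors to its left subtract polynomials of lower degree.

Let $B_q$ be the ball of radius $h_{j_q}$ about $x$, and write $|D^qg|=\sum_{|s'|=q}|\partial^{s'}g|$. The balls are nested and $z_{j_q}\in B_q$. Integrating along segments from $z_{j_q}$ gives
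\[
\sup_{B_q}|D^qg|\precsim h_{j_q}\sup_{B_q}|D^{q+1}g| .
\]
On $B_p$ we have $\|y-z_i\|\le2h_{i+1}$. Since $\psi_{i,s}$ involves at most $k$ variables, $|D^{p+1}g|\precsim h_{i+1}^{\beta-p-1}$ there. Therefore
\[
|\mathcal R_i\psi_{i,s}(x)|\precsim h_{j_0}\cdots h_{j_p}\,h_{i+1}^{\beta-p-1}.
\]
The exponents are nonnegative and sum to $\beta$.

As $p<k$, we have $d\ge2$ and $4^{i\ds}=d^u$ for some $u\in[p,p+1)$. Also $r_{j_q}\le4r_0d^{q/\ds}$. The operator $\mathcal R_i$ is linear and does not depend on the draws. The variance bound for an average, H\"older's inequality and \eqref{radii} give
\[
\big(\E\|\mathcal R_i(\Delta_i-\tilde\Delta_i)\|_\lambda^2\big)^{1/2}\precsim m_i^{-1/2}\Lambda^\beta r_{j_0}\cdots r_{j_p}r_i^{\beta-p-1}\precsim(\Lambda r_0)^\beta d^{\phi(u)/\ds},
\]
where
\[
\phi(u)=\frac{p(p+1)}2+u\Big(\beta-p-1-\frac{\ds}2\Big)=\int_0^u\Big(\beta-\lceil v\rceil-\frac{\ds}2\Big)dv\le\beta\kappa .
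\]
Summing over $i$, we can fix draws for which
\[
\|f-F\|_\lambda\precsim(I+1)(\Lambda r_0)^\beta d^{\beta\kappa/\ds}.
\]
This is the claimed accuracy.

\emph{Step 4: the network.} The identity $1-\mathcal R_i=\sum_{q\le p}T_q(1-T_{q+1})\cdots(1-T_p)$ shows that
\[
F=\sum_{i=0}^I\tilde\Delta_i+\sum_{q:\,j_q\le I}\Pi_q,
\]
where $\Pi_q$ is a polynomial of degree at most $q$ determined by $z_{j_q}$. Each $\psi_{i,s}$ has bounded coefficients and involves at most $k$ variables, and Taylor operators centered in the cube preserve both properties. Since $\Delta_i$ and $\tilde\Delta_i$ are convex combinations of the $\psi_{i,s}$, the monomial coefficients of $\Pi_q$ are $O(I+1)$.

Each indicator $\mathbf 1\{z_i(x)=z\}$ is a sum of leaf indicators from Lemma~\ref{tree}. Together they cost $O((I+1)N)$ weights. Any real function of $z_i$ then costs $|Z_i|$ further weights. We need $O(m_i)$ such functions for $\tilde\Delta_i$, namely the coefficients and the relevant coordinates of $z_i$. We need at most $(d+1)^q$ of them for $\Pi_q$. Since
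\[
m_i|Z_i|\precsim N\qquad\text{and}\qquad(d+1)^q|Z_{j_q}|\precsim N,
\]
their total cost is $O((I+1)N)$.

Finally, $F$ is a sum of $O(N)$ products of at most $k+1$ features, each bounded by $O(I+1)$. Only $O(N)$ coordinates of $x$ occur in them, and carrying these through the tree layers costs $O(N\log(eN))$ weights. The product construction of Appendix~\ref{tools}, with $\delta=(2N)^{-\beta/\ds}$, completes the network. \qed

\end{document}
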